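# How Much Sparsity Survives a Change of Eigenvalues? A Sharp $\ell_q$ Inequality and the Exact Rate of the Joint Penalty Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint penalty (JPEN) method of Maurya (2016) alternates between thresholding the entries of a matrix and transforming its eigenvalues. We ask how much sparsity such a transformation preserves when only the total number $s$ of nonzero off-diagonal entries is bounded. For a symmetric matrix $A$ with $\|A\|\le1$ and a polynomial $f$ of degree $k\ge2$ bounded by one on $[-1,1]$, we prove
$$\sum_{i\ne j}|f(A)_{ij}|^{2-2/k}\le Cs.$$
The constant does not depend on the dimension, on $k$, or on the degrees in the graph of $A$. The exponent is optimal for every such polynomial, and no non-polynomial function satisfies an inequality of this form with an exponent below 2. We deduce a bound on the thresholding error of $f(A)$ for every continuous $f$, which is sharp up to constants for the inverse, the logarithm and the Lipschitz class. Finally, we determine the exact order of the worst-case Frobenius loss of the JPEN inverse covariance estimator in high dimensions. Its loss per edge decays more slowly than every power of the sample size.

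## 1. Introduction

Regularized covariance estimators usually act either on the entries of a matrix or on its eigenvalues. Thresholding (Bickel and Levina, 2008) is of the first kind. Shrinkage (Ledoit and Wolf, 2004) is of the second, as are eigenvalue clipping and inversion. An operation of the second kind replaces a symmetric matrix $A$ by $f(A)$ for a scalar function $f$.

Maurya (2016) combines the two by penalizing the $\ell_1$ norm and the variance of the eigenvalues. The variance penalty corresponds to an affine $f$, which leaves off-diagonal zeros in place. For the inverse covariance matrix, the method is applied to the sample correlation matrix, the result is inverted, and the method is applied again. The only structural assumptions are that the true inverse is well-conditioned and has at most $s$ nonzero off-diagonal entries in total. The first step therefore thresholds a matrix that is only known to be a *function* of a sparse matrix. This leads to our question: **how sparse must $f(A)$ be when $A$ has a bounded spectrum and $s$ nonzero off-diagonal entries?**

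The closest earlier results concern decay. Demko, Moss and Smith (1984) used polynomial approximation to bound the entries of an inverse in terms of graph distance. Benzi and Razouk (2007) obtained sparse approximations to matrix functions when the maximum degree is bounded. A bound on $s$ allows hubs, and then all distances may be small: for a star, $A^2$ already has order $s^2$ nonzero entries. In statistics, Yang, Lozano and Ravikumar (2014) also threshold, invert and threshold again, but they assume in addition that the covariance matrix is approximately sparse.

Our proofs borrow three ideas. Separating vertices of high degree to obtain a low-rank part and a sparse part is familiar from matrix rigidity, which began with Valiant (1977); the preprint arXiv:2612.27217 is a recent example for products of sparse matrices. The factorization of a bounded polynomial into unitary matrices comes from quantum signal processing (Low and Chuang, 2017; Gilyén et al., 2019). Our examples place the fast Hadamard transform along a tridiagonal matrix, in the manner of the clock constructions used by Montanaro and Shao (2024). The main new step is to damp the hubs analytically inside the unitary factorization. Deleting $r$ hubs can change $f(A)$ by a matrix of rank of order $kr$, and damping avoids this dependence on $k$.

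Section 2 gives the set-up, Section 3 states the results, and Section 4 summarizes them. Proofs are in Appendix A.

**Notation:** We write $\|B\|$, $\|B\|_F$ and $\|B\|_*$ for the operator, Frobenius and trace norms. Also $\|B\|_q^q=\sum_{ij}|B_{ij}|^q$, $\|B\|_\infty=\max_{ij}|B_{ij}|$ and $\langle B,B'\rangle=\operatorname{tr}(B^TB')$. The matrix $B^-$ is $B$ with its diagonal set to zero, and $|B|$ is the matrix of absolute values. The Chebyshev polynomials are $T_k(\cos t)=\cos kt$.

## 2. Background and Problem Set-up

Let $\mathcal A(p,s)$ be the set of real symmetric $p\times p$ matrices with $\|A\|\le1$ and at most $s\ge1$ nonzero off-diagonal entries. Any other spectral interval reduces to $[-1,1]$ by an affine map.

Let $\operatorname{soft}_\lambda$ replace each off-diagonal entry $b$ by $\operatorname{sign}(b)(|b|-\lambda)_+$. We measure sparsity by $\|B^-\|_q^q$ and by
$$\Psi_\lambda(B)=\|B-\operatorname{soft}_\lambda(B)\|_F^2=\sum_{i\ne j}\min(B_{ij}^2,\lambda^2),$$
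which is the ideal risk of Donoho and Johnstone (1994). Its square root is subadditive, and
$$\Psi_\lambda(X+Y)\le2\|X\|_F^2+2\lambda\|Y\|_1.\tag{2.1}$$

### 2.1 The JPEN Estimators

The minimizer of $\|B'-B\|_F^2+2\lambda\|B'^-\|_1+\gamma\sum_i\{\sigma_i(B')-\bar\sigma\}^2$ over symmetric $B'$ with the same trace as $B$ is
$$\mathcal J_{\lambda,\gamma}(B)=\frac{\operatorname{soft}_\lambda(B)+\gamma\,(\operatorname{tr}B/p)\,I}{1+\gamma}.$$
Here $\sigma_i(B')$ are the eigenvalues of $B'$ and $\bar\sigma$ is their mean. Our $\lambda$ is half of Maurya's.

Consider $n$ independent copies of a mean-zero vector in $\mathbb R^p$, $p\ge3$, with covariance $\Sigma_0=\Omega_0^{-1}$ and correlation matrix $R_0=Z_0^{-1}$. Let $S$ and $K$ be the sample covariance and correlation matrices, computed with the known mean. The estimators are
$$\hat R=\mathcal J_{\lambda,\gamma}(K),\qquad \hat Z=\mathcal J_{\lambda',\gamma'}(\hat R^{-1}).\tag{2.2}$$
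Maurya restricts the tuning parameters with the aim of keeping $\hat R$ positive definite. To define (2.2) for all data, we instead raise any eigenvalue of $\hat R$ below a fixed $\epsilon>0$ to $\epsilon$ before inverting. This floor is inactive in our lower bounds.

### 2.2 Our Contribution

**i)** We prove an $\ell_q$ inequality for polynomials of sparse matrices, with the optimal exponent and an absolute constant. We also characterize all functions that satisfy such an inequality.

**ii)** We bound $\Psi_\lambda(f(A))$ for every continuous $f$ by its polynomial approximation errors, and give a lower bound of the same form in its Chebyshev coefficients. Both constants are absolute.

**iii)** We find the worst-case loss of $\hat Z$, up to constants, for all $p,s\ge n$.

## 3. Analysis of Eigenvalue Transformations

### 3.1 Polynomial Transformations

For $A\in\mathcal A(p,s)$, let $d_v$ be one plus the number of nonzero off-diagonal entries in row $v$. For $d>0$, put
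$$r(d)=\sum_v\min\{(d_v/d)^{1/2},(d_v/d)^{3/2}\}.$$
All our upper bounds rest on the following decomposition.

**Lemma 3.1.** *Let $k\ge3$, and let $f$ be a real polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$. For every $d>0$, there are real matrices $X,Y$ with $f(A)=X+Y$ and*
$$\|X\|\le6,\qquad\|X\|_*\le8r(d),\qquad\|Y\|_1\le(81d)^{k/2}r(d).$$

**Theorem 3.1.** *(i) Let $k\ge2$, and let $f$ be a real polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$. For every $A\in\mathcal A(p,s)$,*
$$\sum_{i\ne j}|f(A)_{ij}|^{2-2/k}\le10^5\,s.\tag{3.1}$$

*(ii) Let $0<q<2$, and let $f:[-1,1]\to\mathbb R$ be any function. The ratio $\|f(A)^-\|_q^q/s$ is bounded over all $p$, $s$ and $A\in\mathcal A(p,s)$ if and only if $f$ is a polynomial of degree at most $2/(2-q)$.*

**Remark: 1.** Taking $q=1$, the $\ell_1$ penalty remains $O(s)$ exactly under polynomials of degree at most two. For $q<1$, only affine maps qualify, such as the one produced by the variance penalty.

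**2.** By (3.1) and Stechkin's inequality, keeping the diagonal and the $m$ largest off-diagonal entries of $f(A)$ leaves a squared Frobenius error of at most $Cs(s/m)^{1/(k-1)}$, with $C$ absolute.

**3.** Inequality (3.1) resembles that of Bohnenblust and Hille (1931): a supremum norm controls an $\ell_q$ norm whose exponent tends to 2 with the degree. Uniformity in $k$ is what gives sharp results for general functions, where the relevant degree grows as $\lambda\to0$.

### 3.2 General Transformations

Let $f$ be continuous on $[-1,1]$. For $k\ge1$, let $e_k$ be its uniform distance from the polynomials of degree less than $k$, and let
$$c_k=\frac2\pi\int_0^\pi f(\cos t)\cos kt\,dt.$$
For a nonnegative sequence $b=(b_k)$, define
$$\Phi(b)=\sup_{k\ge1}\ b_k^2\min\{p,\ s,\ s(\lambda/b_k)^{2/k}\},$$
where terms with $b_k=0$ are zero. Each term is nondecreasing in $b_k$, and $\Phi(tb)\le t^2\Phi(b)$ for $t\ge1$.

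**Theorem 3.2.** *There are absolute constants $C,c>0$ such that the following hold for every continuous $f$ and every $\lambda>0$.*

*(i) Every $A\in\mathcal A(p,s)$ satisfies $\Psi_\lambda(f(A))\le C\,\Phi((e_k))$.*

*(ii) Fix $f$, $\lambda$ and the ratio $s/p$. For all sufficiently large $p$, some $A\in\mathcal A(p,s)$ satisfies $\Psi_\lambda(f(A))\ge c\,\Phi((|c_k|))$.*

**Remark: 1.** The bounds match when $e_k\le L|c_k|$ for all $k$ and a fixed $L$. For example, let $\Omega$ have spectrum in $[1/\kappa,\kappa]$, where $\kappa>1$, and put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\theta=\log\frac1\rho,\qquad\ell=\log\frac1\lambda.$$
Then $\Omega=\{(1+\rho^2)I-2\rho A\}/(1-\rho^2)$, where $\|A\|\le1$ and $A$ has the same off-diagonal support. Moreover,
$$\Omega^{-1}=I+2\sum_{k\ge1}\rho^kT_k(A),\qquad(\log\Omega)^-=-2\sum_{k\ge1}\frac{\rho^k}{k}T_k(A)^-.\tag{3.2}$$
In both cases $e_k\le|c_k|/(1-\rho)$.

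**2.** For small $\lambda$ and sufficiently large $s\le p$, the worst-case orders are as follows.

| Transformation | Worst-case $\Psi_\lambda$ |
|---|---|
| Polynomials of degree $k$ bounded by one | $s\lambda^{2/k}$ |
| Inverse | $s\,e^{-4\sqrt{\theta\ell}}$ |
| Logarithm | $s\,\ell^{-1}e^{-4\sqrt{\theta\ell}}$ |
| 1-Lipschitz functions | $s\,\ell^{-2}$ |

The constants in the middle rows depend on $\kappa$. The first row is attained by $T_k$. The last row uses Jackson's bound $e_k\le C/k$, and is attained by $(1-x^2)T_k(x)/(3k)$ with $k=\lceil\ell\rceil$. Its upper bound covers eigenvalue clipping.

### 3.3 Estimation of the Inverse Covariance Matrix

We use Maurya's assumptions.

**B0.** The standardized coordinates are sub-Gaussian with parameter $\tau\ge1$.

**B1.** $\Omega_0$ has at most $s$ nonzero off-diagonal entries.

**B2.** The spectrum of $\Omega_0$ lies in $[1/\kappa,\kappa]$, where $\kappa>1$.

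With $\rho,\theta,\ell$ as above, define
$$x_*=\max\{2\sqrt{\theta\ell},\ \log(s/p)\},\qquad\Gamma=s\exp(-x_*-4\theta\ell/x_*).$$

**Theorem 3.3.** *Fix $a\ge1$ and $0<\epsilon\le1/(2\kappa^2)$. There are positive constants $C_0,C,c,\lambda_0$, depending only on $\kappa,\tau,a,\epsilon$, with the following properties. Suppose that $C_0\sqrt{(\log p)/n}\le\lambda\le\lambda_0$ and $\gamma,\gamma'\in[0,a\lambda]$.*

*(i) Under B0–B2, with probability at least $1-1/p$,*
$$\|\hat Z-Z_0\|_F^2\le C\Gamma\qquad\text{for all }\lambda'\in[0,a\lambda].$$

*(ii) If $\min(p,s)\ge n$, there is a Gaussian distribution satisfying B0–B2 for which, with probability at least $1-3/p$, the smallest eigenvalue of $\hat R$ is at least $1/(2\kappa)$ and*
$$\|\hat Z-Z_0\|_F^2\ge c\,\Gamma\qquad\text{for all }\lambda'\in[0,a\lambda],\tag{3.3}$$
$$\|\hat Z-Z_0\|_F^2\ge c\,\Gamma e^{-2\sqrt{\theta\ell}}\qquad\text{for all }\lambda'\ge0.\tag{3.4}$$

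**Remark: 1.** Take $\lambda=C_0\sqrt{(\log p)/n}\to0$. For $n\le s\le p$, the worst-case squared loss has exact order
$$s\exp\Big\{-\sqrt{8\theta\log(n/\log p)}\Big\}.$$
By (3.4), even an oracle choice of the second threshold does not give a polynomial rate per edge. For $s\ge p\ge n$, the worst-case loss per variable, of order $\Gamma/p$, tends to zero if and only if the average degree $s/p$ is $(n/\log p)^{o(1)}$.

**2.** Theorem 3.3 of the arXiv version of Maurya (2016) states the squared rate $s(\log p)/n$. That rate needs a further assumption, even when $(p+s)\log p=o(n)$. To see this, take one copy of the example in the proof of (3.3), with fixed depth $k=k_0$ and equal Hadamard orders $h\to\infty$. Then $p=2kh^k$ and $s\asymp h^{k+1}$. Let $n$ grow fast enough that $p\lambda\to0$. Steps 2 and 3 of that proof give a loss of at least $c\lambda^2p^2\gg s\lambda^2$. Maurya's eigenvalue conditions on the tuning parameters hold here with a fixed positive margin, since every sign matrix has norm at most $p$.

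**3.** The matrix $\hat R$ still contains enough information for the rate $s\lambda^2$, by a standard monotonicity argument. Choose any correlation matrix $\tilde R$ that has spectrum in $[\kappa^{-2},\kappa^2]$, has an inverse satisfying B1, and obeys $\|\tilde R-\hat R\|_\infty\le(a+2)\lambda$. By (A.6) below, $R_0$ is a candidate with high probability. For $\Delta=\tilde R^{-1}-Z_0$,
$$\kappa^{-4}\|\Delta\|_F^2\le\langle\Delta,R_0\Delta\tilde R\rangle=\langle\Delta,R_0-\tilde R\rangle\le2(a+2)\lambda\sqrt{2s}\,\|\Delta\|_F.$$
Thus the slow rate comes from inverting $\hat R$ directly.

## 4. Summary

A bounded polynomial of degree $k$ maps matrices with $s$ nonzero off-diagonal entries into an $\ell_{2-2/k}$ ball, with a constant independent of the degree and the dimension. No other function preserves $\ell_q$ sparsity in this sense for any $q<2$. The same decomposition gives the exact order of the thresholding error for several standard transformations, and the exact worst-case rate of the JPEN inverse estimator.

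We have not optimized the constant in (3.1). The two bounds of Theorem 3.2 may differ for an individual nonsmooth function, and we do not claim that (3.4) is sharp.

## Appendix A.

Deleting isolated coordinates of $A$ removes no nonzero off-diagonal entry of $f(A)$. In the upper bounds of Theorems 3.1 and 3.2 we delete them, so that the remaining dimension $p'$ and the numbers $d_v$ satisfy
$$p'\le\min(p,s),\qquad\sum_vd_v\le2s.\tag{A.1}$$
Every row of $A$ has Euclidean norm at most one, so $\sum_u|A_{vu}|\le\sqrt{d_v}$.

**Proof of Lemma 3.1.** If $d<1$, then $r(d)\ge p$, and we take $X=f(A)$ and $Y=0$. Let $d\ge1$, and put
$$m_v=\sqrt{\min(d_v,d)},\qquad\Lambda=\sum_v\sqrt{d_v}\,m_v^{k-1}.$$
Since $k\ge3$, we have $p\le\Lambda\le d^{k/2}r(d)$.

The even and odd parts of $f$ are bounded by one. It therefore suffices to write each part $g$ as $g(A)=X+Y$ with
$$\|X\|\le3,\qquad\|X\|_*\le4r(d),\qquad\|Y\|_1\le\tfrac129^k\Lambda.$$
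For constant $g$, take $X=0$. Otherwise let $j\in[1,k]$ be the degree of $g$.

*Step 1: a unitary factorization.* We use the following result of Gilyén et al. (2019, full version, Theorems 3 and 5). If $g$ is a real polynomial of degree $j$, has the parity of $j$, and is bounded by one on $[-1,1]$, then there are complex numbers $\omega_0,\dots,\omega_j$ of modulus one such that
$$g(x)=\operatorname{Re}\Big\{\omega_0\big[\operatorname{diag}(\omega_j,1)U(x)\cdots\operatorname{diag}(\omega_1,1)U(x)\big]_{11}\Big\}$$
on $[-1,1]$, where
$$U(x)=\begin{pmatrix}x&-\sqrt{1-x^2}\\ \sqrt{1-x^2}&x\end{pmatrix}.$$
Their formulation becomes this one on conjugating by $\operatorname{diag}(1,i)$ and collecting scalar phases.

*Step 2: damping the hubs.* Let $V$ be diagonal, with $V_{vv}=\sqrt{d_v/d}$ if $d_v>d$ and $V_{vv}=0$ otherwise. Then $\operatorname{tr}V\le r(d)$. For $1\le t\le j$, write $\omega_t=(1-i\tau_t)/(1+i\tau_t)$ with $\tau_t$ real, and set
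$$C_t(z)=2\{(1+i\tau_t)I+zV\}^{-1}-I.$$
If $\omega_t=-1$, set $C_t(z)=-I$ instead. These diagonal matrices are holomorphic on a neighborhood of $\{\operatorname{Re}z\ge0\}$. On that half-plane,
$$C_t(0)=\omega_tI,\qquad\|C_t(z)\|\le1,\qquad\|C_t(z)-C_t(0)\|_*\le2|z|\,r(d).$$

Put $B=(I-A^2)^{1/2}$. The matrix $\mathcal U=\begin{pmatrix}A&-B\\B&A\end{pmatrix}$ is orthogonal. Let $G(z)$ be the upper left $p\times p$ block of
$$\operatorname{diag}(C_j(z),I)\,\mathcal U\cdots\operatorname{diag}(C_1(z),I)\,\mathcal U.$$
Then $g(A)=\operatorname{Re}\{\omega_0G(0)\}$, with the real part taken entrywise. All factors are contractions, so telescoping gives
$$\|G(z)\|\le1,\qquad\|G(z)-G(0)\|_*\le2k|z|\,r(d)\qquad(\operatorname{Re}z\ge0).\tag{A.2}$$

*Step 3: an $\ell_1$ bound on the line $\operatorname{Re}z=1$.* After $t$ pairs of factors, the first block column has the form $\binom{G_t}{BW_t}$. Since $B$ commutes with $A$ and $B^2=I-A^2$, we may take $G_0=I$, $W_0=0$ and
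$$W_{t+1}=G_t+AW_t,\qquad G_{t+1}=C_{t+1}(AW_{t+1}-W_t).$$
Hence $W_1=I$, and for $t\ge1$,
$$W_{t+1}=(I+C_t)AW_t-C_tW_{t-1}.$$

Let $w$ be diagonal with entries $w_v=m_v/\sqrt{d_v}\le1$. On the line $\operatorname{Re}z=1$, we have $|1+(C_t)_{vv}|\le2/(1+V_{vv})\le2w_v$. Therefore, entrywise,
$$|W_{t+1}|\le2w|A||W_t|+|W_{t-1}|,\qquad|G(z)|\le|A||W_j|+|W_{j-1}|.$$
By induction, $|W_t|$ is bounded by a polynomial in $w|A|$ of degree $t-1$ whose coefficients are nonnegative and sum to at most $3^{t-1}$. Put $L_0=I$ and $L_t=|A|(w|A|)^{t-1}$. It follows that $|G(z)|$ is bounded by a nonnegative combination of $L_0,\dots,L_k$ with total weight at most $2\cdot3^{k-1}$.

Clearly $\|L_0\|_1\le\Lambda$ and $\|L_1\|_1\le\Lambda$. For $t\ge2$,
$$\|L_t\|_1=\sum_{v_0,\dots,v_t}\ \prod_{i=1}^t|A_{v_{i-1}v_i}|\prod_{i=1}^{t-1}w_{v_i}.$$
Fix the position and identity $v$ of an interior vertex with the largest value of $m_v$. Sum over the other vertices, working from both ends toward $v$. Each other interior vertex $u$ contributes at most $w_u\sqrt{d_u}=m_u\le m_v$. The vertex $v$ contributes at most $w_vd_v=\sqrt{d_v}\,m_v$. Thus $\|L_t\|_1\le(t-1)\Lambda$, and
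$$\|G(z)\|_1\le2k\,3^{k-1}\Lambda\qquad(\operatorname{Re}z=1).\tag{A.3}$$

*Step 4: moving a contour.* Put
$$\chi(\zeta)=\frac{e^{1+\zeta}}{\pi(1+\zeta)^3},\qquad\bar G=\int_{\mathbb R}G(iy/k)\chi(iy)\,dy.$$
The residue at $-1$ gives $\int\chi(iy)\,dy=1$. Direct integration gives
$$\int|\chi(iy)|\,dy=\int|y\chi(iy)|\,dy=2e/\pi<2.$$
By (A.2), $\|G(0)-\bar G\|\le3$ and $\|G(0)-\bar G\|_*\le4r(d)$.

The function $G(\zeta/k)\chi(\zeta)$ is holomorphic near the strip $0\le\operatorname{Re}\zeta\le k$ and is $O(|\operatorname{Im}\zeta|^{-3})$ in it. By Cauchy's theorem,
$$\bar G=\int_{\mathbb R}G(1+iy/k)\chi(k+iy)\,dy.$$
Now (A.3) gives
$$\|\bar G\|_1\le\frac{2e^{k+1}}{\pi(k+1)^2}\,2k\,3^{k-1}\Lambda\le\tfrac129^k\Lambda.$$
Take $Y=\operatorname{Re}(\omega_0\bar G)$ and $X=g(A)-Y$. Taking entrywise real parts increases none of the three norms. ∎

**A family of examples.** Let $h_1,\dots,h_k\ge2$ be powers of two, with product $M$, minimum $\underline h$ and maximum $\bar h$. On $\mathbb R^M=\bigotimes_i\mathbb R^{h_i}$, let $H_i$ act on the $i$th factor by the normalized Sylvester–Hadamard matrix. The $H_i$ are commuting symmetric involutions. Extend them by $H_{i+k}=H_i$, and put $O_0=I$ and $O_l=H_1\cdots H_l$. Then $O_{l+2k}=O_l$.

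For $l\le l'$, the matrix $O_lO_{l'}$ is the product of those $H_i$ that occur an odd number of times among $H_{l+1},\dots,H_{l'}$. Each of its rows has the same number $\nu_{ll'}=\nu_{l'l}$ of nonzero entries, all equal to $\pm\nu_{ll'}^{-1/2}$. We have
$$\nu_{l,l+1}\le\bar h,\qquad\nu_{l,l+k}=M,\qquad\nu_{ll'}\le M\underline h^{-\left||l-l'|-k\right|}\quad(|l-l'|\le2k).\tag{A.4}$$

For a square matrix $u$ indexed from zero, let $[u]$ be the block matrix with blocks $u_{ll'}O_lO_{l'}$. It is obtained from $u\otimes I_M$ by conjugation with the orthogonal matrix $\operatorname{diag}(O_l)$. Hence $[u][u']=[uu']$ and $\|[u]\|=\|u\|$. If $u$ is symmetric, then $f([u])=[f(u)]$.

**Proof of Theorem 3.1.** (i) For $k=2$, write $f=a_0+a_1x+a_2x^2$. Evaluation at $0,\pm1$ gives $|a_1|\le1$ and $|a_2|\le2$. Also $\|A^-\|_1\le s$ and $\|A^2\|_1\le\sum_vd_v\le2s$. Thus $\|f(A)^-\|_1\le5s$.

For $k\ge3$, put $\lambda(d)=(81d)^{-k/2}$. Lemma 3.1, inequality (2.1) and $\|X\|_F^2\le\|X\|\|X\|_*$ give
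$$\Psi_{\lambda(d)}(f(A))\le98\,r(d)\qquad(d>0).$$
Integrate over $d\in(0,\infty)$. The integral of $r$ is $4\sum_vd_v\le8s$. A nonzero off-diagonal entry $b$ contributes $b^2$ to the left side whenever $d\le|b|^{-2/k}/81$, so it contributes at least $|b|^{2-2/k}/81$ to the integral. This proves (3.1), since $81\cdot98\cdot8<10^5$.

(ii) Sufficiency is immediate for affine $f$. For degree $k\ge2$, it follows from (i), because $q\ge2-2/k$ and the entries of $f(A)$ are bounded by $\sup|f|$.

For necessity, let $k$ be the least integer greater than $2/(2-q)$. Suppose that $f$ is not a polynomial of degree less than $k$. Then there are distinct $x_0,\dots,x_k\in[-1,1]$ at which the interpolating polynomial $g$ has degree exactly $k$.

Let $J$ be a symmetric tridiagonal matrix with these eigenvalues and nonzero superdiagonal. One such matrix represents multiplication by $x$ in the orthonormal polynomial basis for the uniform measure on the $x_i$. The corner entry $f(J)_{0k}=g(J)_{0k}$ is the leading coefficient of $g$ times the product of the superdiagonal entries, so it is nonzero.

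Take all $h_i=h$, $A=[J]$ and $s=2kh^{k+1}$. The corner block of $f(A)$ has $h^{2k}$ entries of absolute value $|f(J)_{0k}|h^{-k/2}$. Hence
$$\frac{\|f(A)^-\|_q^q}{s}\ge\frac{|f(J)_{0k}|^q}{2k}\,h^{k(1-q/2)-1}\longrightarrow\infty\qquad(h\to\infty).$$
∎

**Proof of Theorem 3.2.** We may assume that $f$ is not constant.

(i) Write $\Phi=\Phi((e_k))$ and $\varepsilon_m=2^{-m}e_1$. Let $k_m$ be the least degree at which $f$ can be uniformly approximated within $\varepsilon_m$, and let $P_m$ be the best approximation of that degree. Then $P_0$ is constant, and $e_{k_m}>\varepsilon_m$ for $m\ge1$. By monotonicity and (A.1),
$$\varepsilon_m^2\min\{p',\ s(\lambda/\varepsilon_m)^{2/k_m}\}\le\Phi\qquad(m\ge1).\tag{A.5}$$
We have $f=P_0+\sum_{m\ge1}f_m$ uniformly, where $f_m=P_m-P_{m-1}$ has degree at most $k_m$ and $|f_m|\le3\varepsilon_m$.

At most two nonzero terms have $k_m\le2$. For such a term, $\Psi_\lambda(f_m(A))\le9\varepsilon_m^2p'$. The same quantity is at most $s\lambda^2$ if $k_m=1$, and at most $\lambda\|f_m(A)^-\|_1\le15s\lambda\varepsilon_m$ if $k_m=2$. By (A.5), it is at most $15\Phi$. Since $\Psi_\lambda^{1/2}$ is subadditive, it remains to treat the terms with $k_m\ge3$. We write each as $f_m(A)=3\varepsilon_m(X_m+Y_m)$.

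If $\varepsilon_m^2p'\le\Phi$, take $Y_m=0$. Then $\|X_m\|\le1$, and the sum of $\varepsilon_m^2\|X_m\|_*$ over these indices is at most $4\Phi/3$.

For the finitely many other indices, apply Lemma 3.1 with $d=D_m:=s\varepsilon_m^2/(81\Phi)$. By (A.5), $\lambda\le\varepsilon_m(81D_m)^{-k_m/2}$. Consequently,
$$\varepsilon_m^2\|X_m\|_*+\lambda\varepsilon_m\|Y_m\|_1\le9\varepsilon_m^2r(D_m).$$
The $D_m$ form a geometric sequence with ratio $1/4$, so
$$\sum_m\varepsilon_m^2r(D_m)=\frac{81\Phi}{s}\sum_vd_v\sum_m\min\Big\{\sqrt{D_m/d_v},\sqrt{d_v/D_m}\Big\}\le648\,\Phi.$$

Finally, duality of the trace and operator norms gives
$$\Big\|\sum_m\varepsilon_mX_m\Big\|_F^2\le2\sum_m\varepsilon_m\|X_m\|_*\sum_{m'\ge m}\varepsilon_{m'}\|X_{m'}\|\le24\sum_m\varepsilon_m^2\|X_m\|_*\le C\Phi.$$
Also $\lambda\|\sum_m\varepsilon_mY_m\|_1\le C\Phi$. Inequality (2.1) finishes the proof of (i).

(ii) Fix $k$ whose term is at least half of $\Phi((|c_k|))$. Take all $h_i$ equal to the least power of two
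$$h\ge\max\{2,\ s/p,\ (|c_k|/\lambda)^{2/k}\}.$$
Let $m\ge4k$ be a multiple of $2k$, and let $J$ be half the adjacency matrix of the $m$-cycle. Then $\|[J]\|=1$, and $[J]$ has $2h$ nonzero entries per row. With indices modulo $m$,
$$f(J)_{l,l+k}=\frac1m\sum_{t=0}^{m-1}f\Big(\cos\frac{2\pi t}m\Big)\cos\frac{2\pi tk}m\longrightarrow\frac{c_k}2\qquad(m\to\infty).$$
Fix $m$ for which this entry has absolute value between $|c_k|/4$ and $|c_k|$. Every row of $f([J])$ then has $h^k$ off-diagonal entries of absolute value at most $\lambda$ whose squares sum to at least $c_k^2/16$.

For large $p$, disjoint copies of $[J]$ can fill $N$ coordinates, where $s/(4h)\le N\le s/(2h)\le p$. Padding with zeros gives $A\in\mathcal A(p,s)$ with
$$\Psi_\lambda(f(A))\ge\frac{sc_k^2}{64h}\ge c\,\Phi((|c_k|)).$$
∎

**Proof of Theorem 3.3.** Constants may depend on $\kappa,\tau,a,\epsilon$. Choose $C_0\ge1$ large and $\lambda_0$ small. The entrywise sub-Gaussian tail bound (Ravikumar et al., 2011, Lemma 1) and a union bound show that
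$$\mathcal E=\{\|K-R_0\|_\infty\le\lambda/4\}$$
has probability at least $1-1/p$.

On $\mathcal E$, the matrix $E=\hat R-R_0$ has zero diagonal. For $i\ne j$, the definition of soft thresholding gives $E_{ij}R_{0ij}\le0$ and
$$\min(|R_{0ij}|,\,3\lambda/4)\le|E_{ij}|\le\min(|R_{0ij}|,\,(a+2)\lambda).\tag{A.6}$$

(i) Substituting $x=2\ell/k$ and maximizing over $x>0$ shows that
$$\rho^{2k}\min(p,s\lambda^{2/k})=s\exp\{-4\theta\ell/x-\max(x,\log(s/p))\}\le\Gamma\qquad(k\ge1).\tag{A.7}$$
Theorem 3.2(i) and (3.2) therefore give $\Psi_\lambda(\Sigma_0)\le C\Gamma$. Since $|R_{0ij}|\le\kappa|\Sigma_{0ij}|$, (A.6) yields $\|E\|_F^2\le C\Gamma$.

The spectrum of $R_0$ lies in $[\kappa^{-2},\kappa^2]$. Thus $g(x)=1/\max(x,\epsilon)$ satisfies $g(R_0)=Z_0$. Expanding in the two eigenbases gives the usual Lipschitz bound
$$\|g(\hat R)-Z_0\|_F\le\epsilon^{-2}\|E\|_F.$$
The map $\mathcal J_{\lambda',\gamma'}$ is a convex combination of soft thresholding and an orthogonal projection, so it is 1-Lipschitz in Frobenius norm. It remains to bound
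$$\|\mathcal J_{\lambda',\gamma'}(Z_0)-Z_0\|_F\le\Psi_{\lambda'}(Z_0)^{1/2}+\gamma'\|Z_0-I\|_F.$$
The matrix $Z_0-I$ has norm at most $\kappa^2$, at most $s$ nonzero off-diagonal entries, and at most $\min(p,s)$ nonzero rows. The square of the right side is therefore at most $C\min(p,s\lambda^2)$. This is at most $C\Gamma$ by (A.7) with $k=1$.

(ii) We first fix a large constant $k_0\ge4$, and then take $\lambda_0$ small.

*Step 1: the model.* Put $k=\max(k_0,\lceil2\ell/x_*\rceil)$. Let $M$ be the largest power of two for which $\delta:=\lambda\sqrt M\le\rho^k/2$. Then
$$k\le k_0+\sqrt{\ell/\theta},\qquad\delta\ge\rho^k/3,\qquad\delta^2\ge c\,e^{-4\theta\ell/x_*}.\tag{A.8}$$
Factor $M=h_1\cdots h_k$ into powers of two with $\bar h\le2\underline h$. We have $\bar h\le2M^{1/k}\le2e^{x_*}$. Since $\log M=2\ell-O(\sqrt\ell)$, we also have $\underline h\to\infty$ as $\lambda\to0$, uniformly in $p$ and $s$.

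The matrix $F=(\rho^{|l-l'|})_{0\le l,l'<2k}$ has spectrum in $[1/\kappa,\kappa]$, the range of its Toeplitz symbol. Its inverse $J$ is tridiagonal, with superdiagonal entries $-\beta$, where $\beta=\rho/(1-\rho^2)$.

Put $N_0=se^{-x_*}/4\le p/4$. The size of $[F]$ is $2kM\le k\rho^{2k}\lambda^{-2}/2$, and this is at most $N_0$:

- If $x_*=\log(s/p)$, then $N_0=p/4\ge\lambda^{-2}/4$, and $k\rho^{2k}\le1/2$ for $k\ge k_0$.
- Otherwise $\rho^{2k}\le e^{-x_*}$, and $s\ge n\ge\lambda^{-2}\log p\ge2\ell\lambda^{-2}\ge2k\lambda^{-2}$.

Let $\Sigma_0=R_0$ consist of as many disjoint copies of $[F]$ as fit into $N_0$ coordinates, followed by an identity matrix. The copies occupy $N\in[N_0/2,N_0]$ coordinates, which we call active. The inverse $Z_0$ has at most $2\bar hN\le s$ nonzero off-diagonal entries. Thus B0–B2 hold for the Gaussian distribution with this covariance, and
$$\delta^2N\ge c\,\Gamma.\tag{A.9}$$

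*Step 2: the first stage.* We may assume that $\rho^2\underline h\ge1$. By (A.4), every nonzero off-diagonal entry of $R_0$ has absolute value at least $\rho^k/\sqrt M\ge2\lambda$. Each active row has between $M$ and $6M$ such entries. On $\mathcal E$, (A.6) gives $\|E\|_F^2\asymp\delta^2N$, and
$$(1+\gamma)E=\Pi\circ(K-R_0)-\lambda\operatorname{sign}(R_0^-)-\gamma R_0^-.$$
Here $\Pi$ is the indicator of the support of $R_0^-$, and $\circ$ is the entrywise product.

A Gaussian sample covariance matrix of dimension $m$, with population norm at most $\kappa$, has operator norm error at most $C\sqrt{(m+t)/n}$ with probability at least $1-2e^{-t}$, provided $m+t\le n$ (Vershynin, 2018, Theorem 4.6.1). Apply this to each copy with $t=2\log p$, noting that $(2kM+2\log p)/n\le3k\delta^2\le 3k\rho^{2k}$ is small. With probability at least $1-2/p$, the restriction of $S-R_0$ to every copy has norm at most $C\sqrt k\,\delta$. Dividing by the sample standard deviations gives the same bound for $K-R_0$. We work on the intersection of this event with $\mathcal E$.

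Within a copy, each nonzero $M\times M$ block of $\Pi$ is the indicator of an equivalence relation. Entrywise multiplication by it extracts diagonal blocks, and so does not increase the operator norm. Each block of $\operatorname{sign}(R_0^-)$ has norm at most $\sqrt M$. There are $2k$ block rows per copy, so
$$\|E\|\le Ck^{3/2}\delta\le Ck^{3/2}\rho^k\le1/(2\kappa).$$
The spectrum of $\hat R$ therefore lies in $[1/(2\kappa),2\kappa]$, and the floor is inactive. The resolvent identity gives
$$\hat R^{-1}-Z_0=-Z_0EZ_0+P,\qquad P=Z_0E\hat R^{-1}EZ_0\succeq0,\qquad\operatorname{tr}P\asymp\delta^2N.\tag{A.10}$$

*Step 3: proof of (3.3).* Let $u$ be the $2k\times2k$ matrix with $u_{l+1,l+k-1}=1$ for $0\le l<k$ and zeros elsewhere. Let $Q$ equal $[u]$ on every copy and zero elsewhere. By (A.4),
$$\|Q\|=1,\qquad\|Q\|_F^2=N/2,\qquad\|Q\|_1\le N\sqrt M/\underline h.$$

On each copy, $Z_0QZ_0=[JuJ]$. The entries of $JuJ$ are bounded by $\kappa^2$ and vanish unless $k-4\le l'-l\le k$. Those with $l'-l=k$ equal $\beta^2$. The corresponding blocks occupy $N/2$ rows in total. Each such row has $M$ entries of absolute value $\beta^2/\sqrt M$, with the signs of $R_0$.

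By (A.6), these blocks contribute at least $\tfrac38\beta^2\delta N$ to $-\langle Z_0QZ_0,E\rangle$. By (A.4), the other blocks contribute at most $C\delta N/\sqrt{\underline h}$ in absolute value. Also $|\langle Q,P\rangle|\le\operatorname{tr}P\le C\delta^2N$.

For $\lambda'\le a\lambda$, we have $\|\hat Z-\hat R^{-1}\|_\infty\le C\lambda$. Hence $|\langle Q,\hat Z-\hat R^{-1}\rangle|\le C\delta N/\underline h$. Combining these estimates with (A.10),
$$\langle Q,\hat Z-Z_0\rangle\ge\delta N\Big(\tfrac38\beta^2-C\underline h^{-1/2}-C\delta\Big)\ge c\,\delta N.$$
Cauchy–Schwarz gives $\|\hat Z-Z_0\|_F^2\ge c\,\delta^2N$. With (A.9), this proves (3.3).

*Step 4: proof of (3.4).* For every $\lambda'$, the diagonal entries of $\hat Z$ and $\hat R^{-1}$ differ by at most $C\lambda\le C\delta\underline h^{-k/2}$. The matrix $J^2$ has bandwidth two, so (A.4) and (A.6) give
$$|\langle Z_0^2,E\rangle|\le C\delta N\underline h^{1-k/2}.$$
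Taking the trace of (A.10) over the active coordinates,
$$\sum_{v\text{ active}}(\hat Z-Z_0)_{vv}\ge c\,\delta^2N-C\delta N\underline h^{1-k/2}.$$
Since $k\ge4$ and $\delta\ge\rho^k/3$, the ratio $\underline h^{1-k/2}/\delta$ is at most $3(\rho\,\underline h^{1/4})^{-k}$. This tends to zero uniformly as $\lambda\to0$, so the sum is at least $c\,\delta^2N$. Cauchy–Schwarz now gives $\|\hat Z-Z_0\|_F^2\ge c\,\delta^4N$. Finally, (A.8) and $x_*\ge2\sqrt{\theta\ell}$ give $\delta^2\ge c\,e^{-2\sqrt{\theta\ell}}$. With (A.9), this proves (3.4). ∎
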